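# A Short Hardness Proof for the Reverse Total Weighted Distance Problem on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reverse total weighted distance problem, a budget is spent on shortening the edges of a network in order to minimize the weighted sum of all distances. Nguyen and Hung proved that this problem is NP-hard. We give a shorter proof, by a reduction from Subset Sum whose correctness is the equality case of one elementary inequality. The network consists of triangles with a common vertex, so the problem is NP-hard, in the ordinary sense, already on cactus graphs. On general graphs, the same inequality gives strong NP-hardness with edge lengths 1 and 3.

*2020 Mathematics Subject Classification.* 90B10; 90C27; 68Q17.

*Keywords.* Reverse optimization - Complexity - Subset Sum - Cactus graph.

## 1. Introduction

A reverse optimization problem asks how a limited budget should be spent on the parameters of a system to improve it most. In network location, these parameters are usually edge lengths. Since lengths vary continuously, a hardness proof must show why spreading the budget over many partly shortened edges does not help. We first review the earlier work.

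Berman et al. [2] studied how to improve a given minisum facility by modifying the network. Burkard et al. [4] showed that this reverse 1-median problem is strongly NP-hard on general graphs and solvable in linear time on a cycle. In [5], they solved it in $O(n\log n)$ time on graphs with exactly one cycle. Nguyen and Hung [10] then introduced the reverse total weighted distance problem, in which every vertex is both a server and a client. Their main complexity theorem [10, Theorem 2.2] says that it is NP-hard. They also proposed algorithms for trees and cycles.

Several related problems are hard on very sparse graphs. Examples are the inverse eccentric vertex problem on cactus graphs (Nguyen and Chassein [9]) and the budgeted improvement of equilibrium routing on a series of parallel links (Bhaskar et al. [3]). The latter reduction, like ours, uses two-route blocks that compete for one budget. The idea of encoding Subset Sum by a separable concave objective, which drives every variable to an end of its range, is classical; see Sahni [11] and Moré and Vavasis [8].

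This paper reproves the hardness theorem of [10] by observing that a single triangle supplies such a concave function. The proof in [10], the only earlier one we know for this problem, uses the incidence graph of a Set Cover instance and treats the two implications separately. Its converse exhausts the budget, estimates the distances to two layers of vertices, and extracts a cover from the shortest paths. In our network the objective has a closed form with one variable in each term, and both implications follow from one line. The only outside fact used is the NP-completeness of Subset Sum.

Sect. 2 states the problem and contains the whole proof. The reduction in [10] uses small numbers and so also yields strong NP-hardness, although the theorem there does not state it. We recover this in Sect. 3 from the same inequality. Sect. 4 comments on the two algorithms of [10] and is independent of the hardness proofs.

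## 2. Problem Statement and Complexity Result

Let $G=(V,E)$ be a connected graph with vertex weights $w(v)\ge 0$, and let $B\ge0$ be a budget. Each edge $e$ has a length $\ell(e)>0$, a cost $c(e)$ per unit of reduction, and a bound $\bar x(e)$ with $0\le\bar x(e)\le\ell(e)$. A modification $x\in\mathbb R^E$ is *feasible* if

$$0\le x(e)\le \bar x(e)\quad(e\in E),\qquad \sum_{e\in E}c(e)x(e)\le B .$$

We write $\tilde d$ for the shortest path distance under the lengths $\ell-x$.

**Definition 2.1** ([10]). *The reverse total weighted distance problem (RTWD) asks for a feasible $x$ that minimizes*

$$F(x):=\sum_{u\in V}\ \sum_{v\in V,\,v\ne u} w(v)\,\tilde d(u,v).$$

*Its decision version asks whether $F(x)\le M$ for some feasible $x$, where $M$ is given.*

For $a>0$ and $0\le y\le 2a$, we have

$$\min\{2a,\;3a-y\}\ \ge\ 2a-\frac y2,\qquad\text{with equality if and only if } y\in\{0,2a\}. \tag{1}$$

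Indeed, the left side minus the right side is $\frac12\min\{y,\,2a-y\}$.

Recall that a *cactus* is a connected graph in which any two cycles share at most one vertex.

**Theorem 2.2.** *Problem (RTWD) is NP-hard, even on cactus graphs with unit costs.*

*Proof.* Given positive integers $a_1,\dots,a_n$ and $t$, Subset Sum asks whether $\sum_{i\in I}a_i=t$ for some $I\subseteq\{1,\dots,n\}$. It is NP-complete [6, Problem SP13]. Put $A:=\sum_i a_i$ and build the following instance in polynomial time.

- The graph consists of $n$ triangles $s\,u_i\,v_i$ that share only the vertex $s$. The vertex $s$ has weight 1, and the others have weight 0.
- The edges $(s,u_i)$ and $(u_i,v_i)$ have length $a_i$ and cannot be reduced. The edge $(s,v_i)$ has length $3a_i$ and can be reduced by any $x_i\in[0,2a_i]$.
- All costs are 1, and $B:=2t$, $M:=3A-t$.

Comparing the two routes around each triangle gives $\tilde d(s,u_i)=a_i$ and $\tilde d(s,v_i)=\min\{2a_i,\,3a_i-x_i\}$. By (1) and the budget constraint, every feasible $x$ satisfies

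$$F(x)=\sum_{i=1}^n\bigl(a_i+\min\{2a_i,\,3a_i-x_i\}\bigr)\ \ge\ 3A-\frac12\sum_{i=1}^n x_i\ \ge\ M .$$

Thus $F(x)\le M$ exactly when both inequalities are equalities, that is, when every $x_i$ is $0$ or $2a_i$ and $\sum_i x_i=2t$. Such an $x$ exists if and only if some subfamily of the $a_i$ sums to $t$. □

All modified lengths in this instance are at least 1, so the proof does not rely on edges of length zero. Zero weights are not essential either.

**Remark 2.3.** Give every vertex of the same network weight 1. We have $\tilde d(u_i,v_i)=a_i$, and all paths between different triangles pass through $s$. Hence the new objective is $2(2n-1)F(x)+2A$, where $F$ is the objective in the proof. Theorem 2.2 therefore also holds with unit vertex weights.

## 3. The Problem with Bounded Edge Lengths

Subset Sum gives NP-hardness in the ordinary sense only. For the strong sense, we apply (1) with $a=1$ on general graphs. The link between domination and sums of distances comes from the hardness proof of Kariv and Hakimi [7] for the $p$-median problem. A single weighted vertex with reducible incident edges is also used in [10].

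**Theorem 3.1.** *On general graphs, (RTWD) is strongly NP-hard, even with unit costs and edge lengths in $\{1,3\}$.*

*Proof.* Given a graph $H$ with $n$ vertices and an integer $1\le k\le n$, Dominating Set asks for a set $D$ of $k$ vertices such that every other vertex has a neighbor in $D$. It is NP-complete [6, Problem GT2].

Give the edges of $H$ the fixed length 1 and its vertices weight 0. Add a vertex $s$ of weight 1, joined to each $v\in V(H)$ by an edge of length 3 that can be reduced by any $x_v\in[0,2]$. Take unit costs, $B:=2k$ and $M:=2n-k$. All numbers are $O(n)$.

Every modified length is at least 1, so $\tilde d(s,v)\ge\min\{2,\,3-x_v\}$. By (1), every feasible $x$ satisfies

$$F(x)\ \ge\ \sum_{v\in V(H)}\min\{2,\,3-x_v\}\ \ge\ 2n-\frac12\sum_{v\in V(H)}x_v\ \ge\ M .$$

Thus $F(x)\le M$ exactly when $x_v=2$ on a set $D$ of $k$ vertices, while $x_v=0$ and $\tilde d(s,v)=2$ for all $v\in V(H)\setminus D$. With these values of $x$, a path of length 2 from $s$ to $v\notin D$ is precisely a path $(s,u,v)$ with $u\in D$. So the condition on distances says that $D$ is dominating. □

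## 4. The Problem on Trees and Cycles

On a tree, the argument of [10] is already direct, and we only recall it. Let the tree have $n$ vertices and total weight $W$, and choose a root. If the subtree below an edge $e$ has $n_e$ vertices and weight $W_e$, counting the paths through each edge gives

$$F(x)=\sum_{e\in E}\bigl(n_e(W-W_e)+(n-n_e)W_e\bigr)\bigl(\ell(e)-x(e)\bigr).$$

One traversal finds all the coefficients. What remains is a continuous knapsack problem, which is solvable in linear time [1]. By Theorem 2.2, no polynomial algorithm extends to cactus graphs unless P = NP.

For cycles, Algorithm 2 of [10] repeatedly shortens an edge with the largest current gain per unit cost. Theorem 4.5 of [10] relies on it to solve the problem in $O(n^3)$ time when all lengths are equal. However, this rule need not find an optimum.

**Example 4.1.** Take the cycle $v_1v_2v_3v_4$ with all lengths 3, with $w(v_1)=1$, and with the other weights 0. The edge $(v_1,v_2)$ can be reduced by $y\in[0,1]$ at cost 3 per unit, and $(v_4,v_1)$ by $z\in[0,2]$ at cost 4 per unit. The other edges are fixed, and $B=8$. Then

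$$F=12-y-z-\max\{y,z\}.$$

Both reducible edges initially gain 2 per unit of length, so the algorithm starts with the cheaper one and sets $y=1$. The remaining budget gives $z=5/4$ and $F=17/2$. The feasible choice $y=0$, $z=2$ gives $F=8$.

The example invalidates the proof of [10, Theorem 4.5]. We neither prove nor refute the $O(n^3)$ bound itself.

## 5. Conclusion

The NP-hardness of the reverse total weighted distance problem follows from the equality case of (1), applied to triangles with a common vertex. This proves the hardness theorem of Nguyen and Hung and sharpens it to cactus graphs with unit costs and unit weights. The same inequality gives strong NP-hardness on general graphs. The complexity on a single cycle is not settled here.
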